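# Multiplier-Free Complexity Certification of the Fast Alternating Minimization Algorithm for MPC with Polytopic and Ellipsoidal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives complexity certificates for the fast alternating minimization algorithm (FAMA) that do not require an optimal Lagrange multiplier. The known $O(1/k^2)$ certificate for linear model predictive control (MPC) depends on the size of such a multiplier, and one ellipsoidal terminal constraint can make it infinite over the feasible states. We consider a strongly convex quadratic cost, polytopic constraints and $m$ ellipsoidal constraints, and set $\theta=1/(2^{m+1}-1)$. We prove that the squared primal error and the dual gap of FAMA are $O(k^{-2\theta})$, with an explicit constant, uniformly over any bounded set of feasible states. If the number of iterations is fixed in advance, a change of the momentum coefficients reduces the squared primal error to $O(k^{-4\theta})$. For every $m$, the first exponent is optimal for FAMA. The second is optimal among cold-started variants with a constant admissible step-size, preset momentum coefficients in $[0,1]$ and an output formed from the primal iterates. With general second-order cone constraints, FAMA converges at every feasible state, but a uniform certificate need not exist.

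## I. Introduction

A REAL-TIME predictive controller needs a number of iterations that is known off-line and guarantees a given accuracy for every state it may encounter. Dual first-order methods are attractive for this purpose, since their iterations consist of matrix-vector products and simple projections.

Certificates for dual fast gradient methods with linear constraints were developed in [5], [16] and [18]. Pu, Zeilinger and Jones [17] treated polytopic and second-order cone constraints by means of FAMA [6], [19]. For a cost matrix $H$ and a constraint matrix $C$, their main result (Theorem 5.3 in [17]) is

$$|\mathbf u^k-\mathbf u^\star|^2\le\frac{4\rho(C)\,|\lambda^{start}-\lambda^\star|^2}{\lambda_{min}^2(H)\,k^2}, \tag{1}$$

together with a similar bound on the dual gap. Related estimates appear in [3] and [13]. The constant in the underlying dual bound has since been reduced [9], and the order of (1) is optimal for first-order methods in high dimension [15].

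These upper bounds all depend on an optimal multiplier $\lambda^\star$, which has to be bounded over the states of interest. With ellipsoidal constraints this may be impossible. Take $x^+=x+u$ in $\mathbb R^2$, horizon one, the cost $|u|^2+|x^+|^2$, the input constraint $u\in[-1,1]^2$ and the terminal constraint $|x^+|\le1$. At $x=(2,\frac12)$ the only feasible input is $u=(-1,-\frac12)$. Both active normals are parallel to the first axis, while the gradient of the cost is not. Hence there is no multiplier at this state, and the multipliers at nearby states are unbounded. For this problem, (1) gives no certificate over the feasible set.

Less is known in the absence of multipliers. Convergence of the dual values, without a rate, follows from [1]. Penalty methods have bounds on constraint violation and cost [14], which do not by themselves bound $|\mathbf u^k-\mathbf u^\star|$. The Hölder error bounds in [12] and [21] concern a fixed system of inequalities, so their constants may depend on the state.

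In this paper we remove the multiplier from the certificate and determine the resulting rates. The contributions are:

- **General cones:** We extend (1) to every feasible problem. FAMA converges uniformly on a compact set of feasible states if and only if the optimal solution is continuous on it.
- **Sensitivity:** With polytopic and $m$ ellipsoidal constraints, the optimal solution is Hölder continuous with exponent $2^{-m}$ and an explicit constant, up to the boundary of the feasible set.
- **Complexity bounds:** For this class we give a uniform certificate for FAMA. A variant with different momentum coefficients has twice the exponent.
- **Tightness:** For each $m$, one example shows that neither exponent can be improved, in the sense of Theorem 7.4.

| Constraints | Bound (1) | FAMA | Algorithm 2 |
|---|---|---|---|
| polytopic | $k^{-2}$ | $k^{-2}$ | $k^{-4}$ |
| polytopic and one ellipsoid | may be infinite | $k^{-2/3}$ | $k^{-4/3}$ |
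| polytopic and $m\ge1$ ellipsoids | may be infinite | $k^{-2/(2^{m+1}-1)}$ | $k^{-4/(2^{m+1}-1)}$ |

Table I: Order of the squared primal error, uniformly over a bounded set of feasible states. The last two columns are tight in the worst case.

For $m=0$, the upper bounds also follow from classical polyhedral sensitivity results together with [2] and [11]. To our knowledge, the uniform bounds for $m\ge1$ and the lower bounds are new.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\rho(C)=\|C\|^2$. The projection onto $\mathbb C$ is $\mathbf{Pr}_{\mathbb C}$. Throughout, $\mathbb C$ is a product of a non-negative orthant and second-order cones $\{(v_1,v_2):|v_1|\le v_2\}$, and is therefore self-dual.

### B. MPC problem

The following problem covers both splitting strategies of [17]. In the first of them, the equality constraint is absent.

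*Problem 2.1:*

$$\min_{\mathbf u}\ \mathbf u^TH\mathbf u+h^T\mathbf u\quad\text{s.t.}\quad T\mathbf u=t,\quad C\mathbf u-c\in\mathbb C .$$

Here $H\succ0$ and $T$ has full row rank. The matrices are fixed, and $h$, $t$, $c$ are affine in the measured state $\bar x$.

Let the columns of $Z$ form a basis of $\ker T$ with $2Z^THZ=I$. Substitute $\mathbf u=T^\dagger t+Zz$, and set $A=CZ$, $b=c-CT^\dagger t$ and $y=-Z^T(2HT^\dagger t+h)$. Up to a constant in the cost, we obtain the following form.

*Problem 2.2:*

$$V(b)=\min_z\ \tfrac12|z-y|^2\quad\text{s.t.}\quad Az-b\in\mathbb C .$$

We assume $A\ne0$ and denote the minimizer by $z^\star(b)$, or simply $z^\star$. The substitution does not change the multipliers, and

$$|\mathbf u-\mathbf u^\star|^2\le\frac{|z-z^\star|^2}{2\lambda_{min}(H)},\qquad \|A\|^2\le\frac{\rho(C)}{2\lambda_{min}(H)} . \tag{2}$$

The Lagrangian $\mathcal L(z,\lambda)=\frac12|z-y|^2-\lambda^T(Az-b)$ is minimized at $z(\lambda)=y+A^T\lambda$. The dual function $\mathbf D(\lambda)=\mathcal L(z(\lambda),\lambda)$ is a concave quadratic with gradient $b-Az(\lambda)$. For a feasible problem and $\lambda\in\mathbb C$, we have $\mathbf D(\lambda)+\frac12|z(\lambda)-z^\star|^2=\mathcal L(z^\star,\lambda)\le V(b)$, that is,

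$$\tfrac12|z(\lambda)-z^\star|^2\le V(b)-\mathbf D(\lambda). \tag{3}$$

### C. Fast alternating minimization algorithm (FAMA)

Fix a step-size $0<\tau<1/\|A\|^2$, which we call admissible. By (2), the step-sizes $\tau<\lambda_{min}(H)/\rho(C)$ of [17] are admissible. Starting from $\lambda^0=\hat\lambda^1=\lambda^{start}\in\mathbb C$, consider

$$\lambda^j=\mathbf{Pr}_{\mathbb C}\big(\hat\lambda^j+\tau(b-Az(\hat\lambda^j))\big),\qquad \hat\lambda^{j+1}=\lambda^j+\beta_j(\lambda^j-\lambda^{j-1}), \tag{4}$$

with primal iterates $z^j=z(\lambda^j)$. Eliminating the slack variables from FAMA by Moreau's decomposition gives (4) with the coefficients below. We index them as in [2], on which (1) rests.

**Algorithm 1** FAMA

1. Set $\alpha_1=1$ and $\alpha_{j+1}=(1+\sqrt{4\alpha_j^2+1})/2$.
2. Run (4) with $\beta_j=(\alpha_j-1)/\alpha_{j+1}$.

For arbitrary coefficients $\beta_j$, let $v^0=0$ and

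$$v^j=\lambda^j-\lambda^{j-1},\quad f^j=\lambda^j-\hat\lambda^j,\quad r^j=(\tau^{-1}I-AA^T)f^j,\quad \sigma^j=Az^j-b+r^j .$$

Note that $|r^j|\le|f^j|/\tau$ and $\sigma^j=Az(\hat\lambda^j)-b+f^j/\tau$. The next lemma collects two standard facts, cf. [2].

*Lemma 2.3:* For every $j\ge1$,

$$\sigma^j\in\mathbb C,\qquad \langle\lambda^j,\sigma^j\rangle=0,\qquad z^j=z^\star(b-r^j). \tag{5}$$

Moreover, for every $\lambda\in\mathbb C$,

$$2\tau\big(\mathbf D(\lambda)-\mathbf D(\lambda^j)\big)\le|\lambda-\hat\lambda^j|^2-|\lambda-\lambda^j|^2-(1-\tau\|A\|^2)|f^j|^2 . \tag{6}$$

*Proof:* The first two statements in (5) are the optimality conditions of the projection in (4). With $z^j=y+A^T\lambda^j$, they are the KKT conditions of Problem 2.2 for the vector $b-r^j$. Concavity and smoothness of $\mathbf D$ give

$$\mathbf D(\lambda)-\mathbf D(\lambda^j)\le\langle\nabla\mathbf D(\hat\lambda^j),\lambda-\lambda^j\rangle+\tfrac12\|A\|^2|f^j|^2 .$$

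By the projection inequality, the inner product is at most $\langle f^j,\lambda-\lambda^j\rangle/\tau$. Expanding the squares yields (6). ■

## III. Theoretical properties of FAMA

In this section the cone constraints are arbitrary. We first bound the error at a single feasible state, and then ask when the bound is uniform.

### A. Complexity upper-bound without an optimal multiplier

For $\epsilon>0$, define

$$\Gamma(\epsilon)=V(b)-\max_{\lambda\in\mathbb C}\Big\{\mathbf D(\lambda)-\frac\epsilon2|\lambda-\lambda^{start}|^2\Big\}\ \ge 0 .$$

*Lemma 3.1:* Let Problem 2.2 be feasible. For each $\epsilon>0$ there is a vector $r$ such that the problem is feasible for $b-r$ and

$$\Gamma(\epsilon)=V(b)-V(b-r)-r^T\lambda^{start}-\frac{|r|^2}{2\epsilon}. \tag{7}$$

Furthermore, $\Gamma(\epsilon)$ decreases to zero as $\epsilon\downarrow0$.

*Proof:* The maximum defining $\Gamma$ is attained at some $\lambda$, by strong concavity. Set $r=\epsilon(\lambda-\lambda^{start})$. By optimality, $Az(\lambda)-b+r$ lies in $\mathbb C$ and is orthogonal to $\lambda$. Hence $z(\lambda)=z^\star(b-r)$ and $\mathbf D(\lambda)=V(b-r)+r^T\lambda$, which gives (7).

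Since $\Gamma\ge0$ and $V\ge0$, (7) forces $r\to0$ as $\epsilon\downarrow0$. The function $V$ is lower semicontinuous, because the cost is coercive and $\mathbb C$ is closed. Thus $\Gamma(\epsilon)\to0$. Monotonicity is clear from the definition. ■

*Theorem 3.2:* Let Problem 2.2 be feasible. For every $k\ge1$, Algorithm 1 satisfies

$$\tfrac12|z^k-z^\star|^2\le V(b)-\mathbf D(\lambda^k)\le\Gamma\Big(\frac{4}{\tau(k+1)^2}\Big). \tag{8}$$

*Proof:* We use the argument of [2] with an arbitrary comparison point $\lambda\in\mathbb C$, as in [1]. Set $\alpha_0=0$. Apply (6) at $(1-1/\alpha_j)\lambda^{j-1}+\lambda/\alpha_j$ and multiply by $\alpha_j^2$. Concavity and $\alpha_j^2-\alpha_j=\alpha_{j-1}^2$ show that

$$2\tau\alpha_j^2\big(\mathbf D(\lambda)-\mathbf D(\lambda^j)\big)+|\lambda-\lambda^j-(\alpha_j-1)v^j|^2$$

is non-increasing in $j\ge0$. Since $\alpha_k\ge(k+1)/2$,

$$\mathbf D(\lambda^k)\ge\mathbf D(\lambda)-\frac{2|\lambda-\lambda^{start}|^2}{\tau(k+1)^2}.$$

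Maximizing over $\lambda$ and using (3) proves (8). ■

*Remark 3.3:* If an optimal multiplier exists, then $\Gamma(\epsilon)\le\frac\epsilon2|\lambda^{start}-\lambda^\star|^2$. With (2) and $\tau=\lambda_{min}(H)/\rho(C)$, inequality (8) then implies (1), where $\mathbf u^{k+1}$ corresponds to $z^k$.

### B. Existence of a uniform certificate

*Corollary 3.4:* Fix $\lambda^{start}$, and let $\mathbb X_0$ be a compact set of feasible states. Then $z^k\to z^\star$ uniformly on $\mathbb X_0$ if and only if $z^\star$ is continuous on $\mathbb X_0$.

*Proof:* Each $z^k$ is continuous in $\bar x$, so the condition is necessary. If $z^\star$ is continuous, so is the optimal value. Then $\Gamma(\epsilon)$ is upper semicontinuous in $\bar x$, being a continuous function minus a supremum of continuous functions. By Lemma 3.1 and Dini's theorem it tends to zero uniformly, and (8) applies. ■

*Remark 3.5:* One second-order cone can destroy continuity, as the classical quadratic-over-linear example shows. Minimize $z^2$ subject to $|(2\bar x_1,\bar x_2-z)|\le\bar x_2+z$, for states with $\bar x_1^2\le\bar x_2\le1$. The solution is $\bar x_1^2/\bar x_2$ for $\bar x_2>0$ and zero at the origin. Hence FAMA has no uniform certificate for this problem.

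## IV. Sensitivity of the MPC solution

By Remark 3.5, a uniform rate requires a restriction on the cones. We use the following one from now on.

*Assumption 4.1:* The constraint $Az-b\in\mathbb C$ consists of linear inequalities $A_0z\ge b_0$ and $m\ge0$ ellipsoidal constraints $|E_iz-e_i|\le\varrho_i$ with $\varrho_i\le1$.

The $i$-th cone block of $A$ is thus $E_i$ followed by a zero row, and that of $b$ is $(e_i,-\varrho_i)$. The matrices $E_i$ may have any rank. The bound $\varrho_i\le1$ is a normalization, since Problem 2.2 and iteration (4) are positively homogeneous in $(y,b,\lambda^{start})$.

Let $\kappa$ be the largest value of $\lambda_{min}(A_IA_I^T)^{-1/2}$, where $A_I$ ranges over the non-empty sets of linearly independent rows of $A$. Define

$$\gamma=2^{-m},\qquad \chi=\sqrt{m+1}\,\kappa\|A\|\ge1,\qquad K=\sqrt{m+1}\,\kappa\,(64\chi)^{1-\gamma},$$

and $\omega(\delta)=\max\{\delta^\gamma,\delta\}$. These quantities do not depend on the state. We first recall Hoffman's bound.

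*Lemma 4.2 ([8]):* Let $\mathbb B$ be a product of closed, possibly unbounded intervals, and let $\mathbb P=\{v:Av\in\mathbb B\}$ be non-empty. Then $\mathrm{dist}(w,\mathbb P)\le\kappa\,\mathrm{dist}(Aw,\mathbb B)$ for every $w$.

*Proof:* Let $v=\mathbf{Pr}_{\mathbb P}(w)$. By Carathéodory's theorem, $w-v=A^T\mu$, where $\mu$ is normal to $\mathbb B$ at $Av$ and is supported on linearly independent rows. Hence $|\mu|\le\kappa|w-v|$ and $|w-v|^2=\mu^T(Aw-Av)\le|\mu|\,\mathrm{dist}(Aw,\mathbb B)$. ■

*Theorem 4.3:* Let $(A,b)$ satisfy Assumption 4.1, and let Problem 2.2 be feasible for both $b$ and $b'$. Then, for every $y$,

$$|z^\star(b)-z^\star(b')|\le K\,\omega(|b-b'|). \tag{9}$$

*Proof:* Write $z=z^\star(b)$, $z'=z^\star(b')$, $\Delta=z'-z$, $\delta=|b-b'|>0$, $M=\max\{1,\delta\}$ and $B=64\chi M$. We construct a vector $v$ close to $\Delta$ such that $z+v/2$ is feasible for $b$ and $z'-v/2$ is feasible for $b'$.

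The first step is to divide the ellipsoids into two groups. For $J\subseteq\{1,\dots,m\}$, let $\eta(J)$ be the largest of $\delta$ and the numbers $|E_i\Delta|$, $i\in J$. Start with $J=\emptyset$. As long as some $i\notin J$ satisfies $|E_i\Delta|^2\le B\eta(J)$, add it to $J$. Since $\delta\le B$, induction gives $\eta(J)\le B(\delta/B)^{2^{-l}}$ after $l$ additions. The final set and its value $\eta=\eta(J)$ therefore satisfy

$$\eta\le B^{1-\gamma}\delta^\gamma=(64\chi)^{1-\gamma}\omega(\delta),\qquad |E_i\Delta|^2>B\eta\quad\text{for }i\notin J. \tag{10}$$

The second step is to choose $v$. The polyhedron

$$\mathbb P=\{v:\ 2(b_0-A_0z)\le A_0v\le2(A_0z'-b_0'),\ \ E_iv=0\text{ for }i\in J\}$$

contains the origin. Since $A_0(z+z')\ge b_0+b_0'$, each entry of $A_0\Delta$ leaves its interval by at most the absolute value of the corresponding entry of $b_0-b_0'$. By Lemma 4.2, there is $v\in\mathbb P$ with

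$$|v-\Delta|\le\kappa\sqrt{\delta^2+m\eta^2}\le\sqrt{m+1}\,\kappa\eta . \tag{11}$$

By the definition of $\mathbb P$, the points $z+v/2$ and $z'-v/2$ satisfy their linear constraints and the ellipsoidal constraints in $J$.

The third step is to check the constraints $i\notin J$. Both $E_iz-e_i$ and $E_iz'-e_i$ have norm at most $\bar\varrho=\varrho_i+\sqrt2\,\delta\le4M$. The parallelogram identity and (10) give

$$|E_i(z+\Delta/2)-e_i|\le\sqrt{\bar\varrho^2-\tfrac14|E_i\Delta|^2}\le\bar\varrho-\frac{|E_i\Delta|^2}{8\bar\varrho}\le\bar\varrho-2\chi\eta .$$

Using (11), $\delta\le\eta$ and $\chi\ge1$, we obtain

$$|E_i(z+v/2)-e_i|\le\varrho_i+\sqrt2\,\eta-2\chi\eta+\tfrac12\chi\eta\le\varrho_i .$$

The same computation applies to $z'-v/2$ and $b'$, because $\varrho_i'+\sqrt2\,\delta\le1+(1+\sqrt2)\delta\le4M$.

Finally, optimality of $z$ and $z'$ gives $\langle z-y,v\rangle\ge0$ and $\langle z'-y,v\rangle\le0$. Hence $\langle\Delta,v\rangle\le0$, so that $|\Delta|\le|\Delta-v|$. Now (9) follows from (10) and (11). ■

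*Remark 4.4:* Moving two optimizers by opposite vectors is the exchange argument of proximity theorems for linear constraints, see [7]. Exponents that halve with each quadratic constraint are familiar from error bounds [12], [21]. Those bounds control the distance between feasible sets, and passing from sets to projections costs a square root in general [4]. Theorem 4.3 avoids this loss, which is what makes Theorem 5.3 possible.

## V. Complexity bounds of FAMA for MPC

Let $\mathbb X_0$ be a bounded set of feasible states on which Assumption 4.1 holds. It may contain boundary points of the feasible set. The solution is non-expansive in $y$ and satisfies (9), so there is $\bar d>0$ with $|z^\star-y|\le\bar d$ on $\mathbb X_0$. Define

$$\theta=\frac{\gamma}{2-\gamma}=\frac1{2^{m+1}-1},\qquad \Lambda=K\bar d+|\lambda^{start}|,\qquad q_k=\frac{8\Lambda}{\tau(k+1)^2}.$$

### A. Complexity upper-bounds for the sequences generated by Algorithm 1

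*Theorem 5.1:* Let Assumption 4.1 hold. For every $\bar x\in\mathbb X_0$ and every $k\ge1$ with $q_k\le1$, Algorithm 1 satisfies

$$\tfrac12|z^k-z^\star|^2\le V(b)-\mathbf D(\lambda^k)\le\Lambda\,q_k^{\theta}. \tag{12}$$

*Proof:* Let $\epsilon=4/(\tau(k+1)^2)$, so that $q_k=2\epsilon\Lambda$. Take $r$ from Lemma 3.1 and set $\delta=|r|$. Convexity of the cost and Theorem 4.3 give $V(b)-V(b-r)\le\bar dK\omega(\delta)$. Since $\delta\le\omega(\delta)$, (7) yields

$$0\le\Gamma(\epsilon)\le\Lambda\omega(\delta)-\frac{\delta^2}{2\epsilon}.$$

Thus $\delta^2\le q_k\omega(\delta)$. As $q_k\le1$, this implies first $\delta\le1$ and then $\delta\le q_k^{1/(2-\gamma)}$. Hence $\Gamma(\epsilon)\le\Lambda\delta^\gamma\le\Lambda q_k^\theta$, and Theorem 3.2 completes the proof. ■

### B. Complexity upper-bound for FAMA with modified momentum

By (5) and Theorem 4.3, every iterate of (4) satisfies

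$$|z^j-z^\star|\le K\,\omega(|r^j|). \tag{13}$$

It therefore pays to make the residual $r^j$ small. Dual residuals were used in [10] to bound the primal cost. Lee, Park and Ryu [11] showed how to reduce the residual of a composite problem by appending a phase with decreasing momentum. Algorithm 2 and Lemma 5.2 are a version of their FISTA+FISTA-G scheme. We include a proof, since the dual problem may have no solution here.

**Algorithm 2** FAMA with a decelerating phase ($2k+1$ iterations)

**Require:** $k\ge1$. Set $s_k=3$ and $s_{j-1}=1+\sqrt{s_j^2-s_j+1}$ for $j=k,\dots,1$.

1. Run $k$ iterations of Algorithm 1.
2. Restart (4) from the last multiplier. Run $k+1$ iterations with $\beta_j=(s_{j+1}-1)/s_j$ for $j<k$ and $\beta_k=0$.
3. Return the last primal iterate $z^{out}$ and its residual $r^{out}$.

*Lemma 5.2:* Let Problem 2.2 be feasible, and let $\lambda^0$ be the multiplier from which Step 2 starts. Then

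$$|r^{out}|^2\le\frac{108\,(V(b)-\mathbf D(\lambda^0))}{\tau(k+6)^2}.$$

*Proof:* All indices refer to Step 2. Let $g^j=\lambda^{k+1}-\lambda^j$, $a_j=2\tau(\mathbf D(\lambda^{k+1})-\mathbf D(\lambda^j))$ and

$$\Phi_j=a_j+\Big(1-\frac2{s_j}\Big)|v^j|^2-\frac2{s_j}\langle g^j,v^j\rangle .$$

For $1\le j\le k$, apply (6) at $\lambda^{j-1}+g^{j-1}/s_j$. Concavity and $g^{j-1}=g^j+v^j$ give

$$\Phi_j\le\Big(1-\frac1{s_j}\Big)a_{j-1}+\beta_{j-1}^2|v^{j-1}|^2-\frac{2\beta_{j-1}}{s_j}\langle g^{j-1},v^{j-1}\rangle=\Big(1-\frac1{s_j}\Big)\Phi_{j-1}.$$

The equality uses $s_j^2-s_j=s_{j-1}^2-2s_{j-1}$. For $j=1$, the terms containing $v^0$ vanish.

Since $\beta_k=0$, inequality (6) for the last step, at $\lambda=\lambda^k$, gives $a_k\ge|g^k|^2$. With $s_k=3$ we get $\Phi_k\ge a_k-\frac13|g^k|^2\ge\frac23|g^k|^2$.

Next, $2s_j+1\le2s_{j-1}\le2s_j+1+3/(4s_j-2)$. The left inequality gives $s_0\ge3+k/2$. The right one gives

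$$s_{j-1}^2=s_j^2-s_j+2s_{j-1}\le s_j^2+s_j+1+\frac1{s_j-1}=\frac{s_j^3}{s_j-1},$$

that is, $1-1/s_j\le s_j^2/s_{j-1}^2$. Consequently $a_0=\Phi_0\ge0$ and $\frac23|g^k|^2\le36a_0/(k+6)^2$. The claim follows from $|r^{out}|\le|g^k|/\tau$ and $a_0\le2\tau(V(b)-\mathbf D(\lambda^0))$. ■

*Theorem 5.3:* Let Assumption 4.1 hold. For every $\bar x\in\mathbb X_0$ and every $k\ge1$ with $q_k\le1$, Algorithm 2 satisfies

$$|z^{out}-z^\star|^2\le16K^2q_k^{2\theta},\qquad \mathrm{dist}(Az^{out}-b,\mathbb C)\le4q_k^{1/(2-\gamma)} . \tag{14}$$

*Proof:* Theorem 5.1 and Lemma 5.2 give $|r^{out}|^2\le\frac{108}{8}q_k^{1+\theta}$. Since $1+\theta=2/(2-\gamma)$, we have $|r^{out}|\le4q_k^{1/(2-\gamma)}$. By (5), this bounds the constraint violation. It also gives $\omega(|r^{out}|)\le4q_k^\theta$, and (13) completes the proof. ■

## VI. Computation of complexity bounds

The bounds (12) and (14) require only $\kappa$ and $\bar d$. The constant $\kappa$ is computed off-line from $A$. It is a maximum over finitely many submatrices, and may be large and expensive to evaluate. Any upper bound can be used in its place. For $\bar d$ it suffices to bound the cost of a feasible point, for instance through the input constraints. If $\mathbb X_0$ is a polytope, convexity of the optimal value shows that its vertices suffice.

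To guarantee $|z-z^\star|\le\varepsilon$ on all of $\mathbb X_0$, it is enough to choose

$$k\ge\sqrt{8\Lambda/\tau}\,\max\{1,2\Lambda/\varepsilon^2\}^{1/(2\theta)}\quad\text{or}\quad k\ge\sqrt{8\Lambda/\tau}\,\max\{1,4K/\varepsilon\}^{1/(2\theta)}$$

in Algorithm 1 or Algorithm 2, respectively. For polytopic constraints and one terminal ellipsoid, as in the quadrotor example of [17], these counts are $O(\varepsilon^{-3})$ and $O(\varepsilon^{-3/2})$. Inequality (13) also provides an on-line stopping test.

## VII. Worst-case example

This section shows that both exponents are tight. The example has scalar inputs $z_0,\dots,z_m$, a disc constraint on consecutive inputs, and two state-dependent bounds on the first input. The discs adapt the usual chain of quadratic inequalities from the theory of error bounds. The role of the two bounds is that iteration (4) takes a long time to find out which of them is active.

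*Problem 7.1:* For $\bar x\in\mathbb X_0=[0,1]^2$ and $y=(1,\dots,1)$,

$$\min_z\ \tfrac12|z-y|^2\quad\text{s.t.}\quad z_0\le\bar x_1,\quad z_0\le\bar x_2,\quad |(z_{l-1}-1,\,z_l)|\le1,\quad l=1,\dots,m .$$

Let $\xi=\min\{\bar x_1,\bar x_2\}$. The point given by $z_0^\star=\xi$ and $z_l^\star=\sqrt{2z_{l-1}^\star-(z_{l-1}^\star)^2}$ is feasible, and every feasible $z$ satisfies $z\le z^\star\le y$. It is therefore the solution, and

$$\xi^{2^{-l}}\le z_l^\star\le2\,\xi^{2^{-l}} . \tag{15}$$

Denote the multipliers of the two bounds by $p_1,p_2$, and that of the cone constraint on $(z_{l-1}-1,z_l,1)$ by $(\mu_l,\pi_l,\nu_l)$. With $\mu_{m+1}=0$, the point $z(\lambda)$ is

$$z_0=1-p_1-p_2+\mu_1,\qquad z_l=1+\pi_l+\mu_{l+1}\quad(l\ge1). \tag{16}$$

We run (4) with $\lambda^{start}=0$, a fixed admissible $\tau$ and arbitrary $\beta_j\in[0,1]$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $m$ and $\tau$. From $v^j=\beta_{j-1}v^{j-1}+f^j$ we obtain

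$$\lambda^j=\sum_{i=1}^jw_{ji}f^i,\qquad w_{ji}=\sum_{n=i}^j\beta_i\cdots\beta_{n-1},\qquad W_j:=\sum_{i=1}^jw_{ji}\le j^2, \tag{17}$$

where empty products equal one and $W_0=0$. The weights are positive and non-decreasing in $j$. They satisfy $w_{jj}=1$ and $w_{ji}\le1+w_{j,i+1}$, which implies $W_j\ge w_{ji}^2/2$.

We call the run at $\bar x=(\delta,\delta)$ the symmetric run. In it, $p_1^j=p_2^j=:p^j$. Two lemmas describe this run and its perturbations.

*Lemma 7.2:* There are $\delta_0\in(0,\frac12]$ and $c_0>0$, depending only on $m$ and $\tau$, with the following property. For $0<\delta\le\delta_0$ and all $j\ge1$, the symmetric run satisfies $p^j>0$. If in addition $W_j\le c_0\delta^{\gamma-2}$, then $p^j\ge\tau\delta W_j$.

*Proof:* Throughout, $\delta$ is sufficiently small in terms of $m$ and $\tau$.

The first step is to bound the iterates. By (6) with $\lambda=\lambda^{j-1}$, the quantity $\mathbf D(\lambda^j)-|v^j|^2/(2\tau)$ increases in step $j$ by at least $(1-\tau\|A\|^2)|f^j|^2/(2\tau)$. It starts at zero and never exceeds $V(b)\le(m+1)/2$. Moreover, $|f^1|\ge p^1=\tau(1-\delta)$. Together with (3), this gives, for all $j\ge1$,

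$$\sum_{i\ge1}|f^i|^2\lesssim1,\qquad \mathbf D(\lambda^j)\gtrsim1,\qquad |z^j|\lesssim1 . \tag{18}$$

The point $y$ satisfies the disc constraints, and $y/2$ satisfies them strictly. Evaluating the Lagrangian at these two points gives

$$\mathbf D(\lambda^j)\le2p^j,\qquad \mathbf D(\lambda^j)\le\frac{m+1}8+p^j-(1-2^{-1/2})\sum_l\nu_l^j .$$

Hence $p^j\gtrsim1$ and $|\lambda^j|\lesssim p^j$.

Now suppose that $p^j<\tau\delta W_j$ for some $j$. Then

$$W_j\gtrsim1/\delta,\qquad |\lambda^j|\lesssim\delta W_j . \tag{19}$$

It suffices to show $W_j\gtrsim\delta^{\gamma-2}$. For $m=0$ this is (19), so let $m\ge1$.

The second step is to select a suitable iteration $i\le j$. Give index $i$ the probability $w_{ji}/W_j$, and denote averages by a bar. By (17) and (19), $|\bar f|\lesssim\delta$, and hence $|\bar r|\lesssim\delta$. Averaging (5) gives $A\bar z-b+\bar r\in\mathbb C$. Thus $\bar z_0\le O(\delta)$ and $\bar z_l^2\le2\bar z_{l-1}+O(\delta)$, so that $\bar z_l\le O(\delta^{2^{-l}})$.

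Write $(\sigma^i_{l1},\sigma^i_{l2},\sigma^i_{l3})$ for the $l$-th cone block of $\sigma^i$, and set $\psi_l^i=\sigma_{l1}^i+\sigma_{l3}^i\ge0$. We use three facts.

- Since $\bar z_m\le\frac14$ and $|z_m^i|\lesssim1$, the event $z_m^i\le\frac12$ has probability $\gtrsim1$.
- The average of $\psi_l^i$ is $\bar z_{l-1}+O(\delta)\lesssim\delta^{2^{1-l}}$.
- Since $|\sigma_{l3}^i-1|\le|f^i|/\tau$, (18) shows that only $O(1)$ indices have $\sigma_{l3}^i<\frac12$. Each has probability at most $\sqrt{2/W_j}\lesssim\sqrt\delta$.

By Markov's inequality and a union bound, there is an index $i\le j$ with

$$z_m^i\le\tfrac12,\qquad \sigma_{l3}^i\ge\tfrac12,\qquad \psi_l^i\lesssim\delta^{2^{1-l}}\qquad(l=1,\dots,m).$$

The third step is to show that $\lambda^i$ is large. We omit the index $i$. Complementarity in a second-order cone, with $\sigma_{l3}>0$, implies

$$(\mu_l,\pi_l)=-\nu_l\,(\sigma_{l1},\sigma_{l2})/\sigma_{l3}.$$

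Since $\sigma_{l2}^2\le2\sigma_{l3}\psi_l$, we obtain $|\pi_l|\lesssim\delta^{2^{-l}}\nu_l$. Also $\mu_l=\nu_l(1-\psi_l/\sigma_{l3})\ge\nu_l/2$. Therefore $\mu_l\gtrsim\delta^{-2^{-l}}|\pi_l|$. By (16) and (18), $|\pi_m|\ge\frac12$ and $|\pi_l|\ge\mu_{l+1}-O(1)$. Descending from $l=m$ to $l=1$ yields

$$\mu_1^i\gtrsim\delta^{-(2^{-1}+\dots+2^{-m})}=\delta^{\gamma-1}.$$

The last step is to pass from $i$ to $j$. Let $\zeta\in\mathbb C$ have the entries $p_1=p_2=\frac12$ and $\mu_1=\nu_1=1$, and zeros elsewhere. Then $\zeta^T(Az-b)=\delta$ for every $z$, so $\zeta^Tf^n+\tau\delta=\tau\zeta^T\sigma^n\ge0$ for all $n$. By (17), $\zeta^T\lambda^n+\tau\delta W_n$ is non-decreasing in $n$. Using (19),

$$\delta W_j\gtrsim\zeta^T\lambda^j+\tau\delta W_j\ge\zeta^T\lambda^i\ge\mu_1^i\gtrsim\delta^{\gamma-1}.\qquad■$$

*Lemma 7.3:* Let $0\le\eta\le\delta\le\delta_0$ with $\delta>0$, and suppose that the symmetric run satisfies $p^i\ge\tau\eta W_i$ for all $i<j$. Then the run at $\bar x=(\delta-\eta,\delta+\eta)$ has the same primal iterates for $i<j$. At iteration $j$, its component $z_0^j$ is smaller by $\max\{0,\tau\eta W_j-p^j\}$.

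*Proof:* Let $e$ have the entries $1$ and $-1$ at $p_1$ and $p_2$, and zeros elsewhere. The new state replaces $b$ by $b+\eta e$, and $A^Te=0$. Assume that the new multipliers equal $\lambda^i+\tau\eta W_ie$ for all $i<n$. The increments $\ell_n=W_n-W_{n-1}$ satisfy $\ell_1=1$ and $\ell_{n+1}=\beta_n\ell_n+1$. Hence the argument of the projection in step $n$ is shifted by $\tau\eta W_ne$.

Since $p^n>0$, the two affected entries of that argument are $p^n\pm\tau\eta W_n$. For $n<j$ both are non-negative, and the induction continues. For $n=j$, the projection raises the second entry by $\max\{0,\tau\eta W_j-p^j\}$. The claim follows from (16). ■

*Theorem 7.4:* Fix $m\ge0$ and an admissible $\tau$, and consider Problem 7.1 with $\lambda^{start}=0$. There is $c_1>0$, depending only on $m$ and $\tau$, such that the following hold for every $k\ge1$.

(i) For any coefficients $\beta_j\in[0,1]$ that do not depend on the state, and any output $\tilde z$ that is a function of $z^1,\dots,z^k$ only,

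$$\sup_{\bar x\in\mathbb X_0}|\tilde z-z^\star|^2\ge c_1k^{-4\theta}.$$

(ii) For Algorithm 1,

$$\sup_{j\ge k}\ \sup_{\bar x\in\mathbb X_0}|z_0^j-z_0^\star|^2\ge c_1k^{-2\theta}.$$

*Proof:* Set $\delta=c_2k^{-2/(2-\gamma)}$, where $c_2=\min\{\delta_0,c_0^{1/(2-\gamma)}\}$. For $j\le k$ we have $W_j\le k^2\le c_0\delta^{\gamma-2}$. Lemma 7.2 therefore gives

$$p^j\ge\tau\delta W_j\qquad(j\le k). \tag{20}$$

We first prove (i). By (20) and Lemma 7.3 with $\eta=\delta$, the states $(\delta,\delta)$ and $(0,2\delta)$ produce the same iterates $z^1,\dots,z^k$, and hence the same output. By (15), their solutions are at least $\delta^\gamma$ apart. At one of the two states the error is at least $\delta^\gamma/2\gtrsim k^{-2\theta}$.

For (ii) we may assume that $k$ is large, since the left-hand side is non-increasing in $k$. In Algorithm 1, the increments $\ell_j=W_j-W_{j-1}$ satisfy $\ell_j\ge\alpha_j/2$. This is true for $j=1$, and by induction

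$$\ell_{j+1}\ge1+\frac{\alpha_j^2-\alpha_j}{2\alpha_{j+1}}=1+\frac12\Big(\alpha_{j+1}-1-\frac{\alpha_j}{\alpha_{j+1}}\Big)\ge\frac{\alpha_{j+1}}2 .$$

Hence $W_j\ge j^2/8$.

In the symmetric run, $\mathbf D(\lambda^j)\le\mathcal L(0,\lambda^j)\le\frac12|y|^2-2\delta p^j$. For $j\ge k$, (15) and Theorem 5.1 give

$$2\delta p^j\le\big(\tfrac12|y|^2-V(b)\big)+\big(V(b)-\mathbf D(\lambda^j)\big)\lesssim\delta^\gamma+k^{-2\theta}\lesssim\delta^2k^2 .$$

Thus $p^j\lesssim\delta k^2$ for all $j\ge k$. Define the positive, non-increasing sequence

$$\eta_j=\min\Big\{\delta,\ \min_{1\le i\le j}\frac{p^i}{\tau W_i}\Big\}.$$

By (20), $\eta_k=\delta$. By the bounds on $p^j$ and $W_j$, there is an integer $N\ge2$, depending only on $m$ and $\tau$, with $\eta_{Nk}\le\delta/2$. Some $j$ with $k<j\le Nk$ therefore satisfies $\eta_{j-1}-\eta_j\ge\delta/(2Nk)$. In particular, $\eta_j=p^j/(\tau W_j)$.

Apply Lemma 7.3 with $\eta=\eta_{j-1}$. The values of $z_0^j$ in the two runs differ by

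$$\tau W_j(\eta_{j-1}-\eta_j)\ge\frac{\tau\delta k}{16N},$$

whereas the two values of $z_0^\star$ differ by $\eta\le\delta$. For large $k$, one of the two runs has $|z_0^j-z_0^\star|\gtrsim\delta k\gtrsim k^{-\theta}$. ■

*Remark 7.5:* By (ii) and (3), no non-increasing certificate for FAMA improves the order of either bound in (12) over the class of Assumption 4.1. The slow error occurs in the first input, which is the one applied to the plant. Algorithm 2 belongs to the class in (i), so its exponent is optimal in that class. The class also includes scheduled restarts and any fixed averaging of the primal iterates.

*Remark 7.6:* For polytopic constraints, the dual projected gradient method converges linearly at each fixed state [20]. Part (i) with $m=0$ shows that this convergence need not be uniform in the state. Theorem 7.4 makes no claim about methods outside iteration (4), such as interior-point methods.

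## References

[1] H. H. Bauschke, M. N. Bui, and X. Wang. Applying FISTA to optimization problems (with or) without minimizers. *Mathematical Programming*, 184:349–381, 2020.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[3] A. Beck and M. Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. *Operations Research Letters*, 42:1–6, 2014.

[4] J. W. Daniel. The continuity of metric projections as functions of the data. *Journal of Approximation Theory*, 12:234–239, 1974.

[5] P. Giselsson, M. D. Doan, T. Keviczky, B. De Schutter, and A. Rantzer. Accelerated gradient methods and dual decomposition in distributed model predictive control. *Automatica*, 49:829–833, 2013.

[6] T. Goldstein, B. O'Donoghue, S. Setzer, and R. Baraniuk. Fast alternating direction optimization methods. *SIAM Journal on Imaging Sciences*, 7(3):1588–1623, 2014.

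[7] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4):843–862, 1990.

[8] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[9] U. Jang, S. Das Gupta, and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

[10] D. Kim and J. A. Fessler. Fast dual proximal gradient algorithms with rate $O(1/k^{1.5})$ for convex minimization. arXiv:1609.09441, 2016.

[11] J. Lee, C. Park, and E. K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. In *Advances in Neural Information Processing Systems*, volume 34, 2021.

[12] Z.-Q. Luo and J. F. Sturm. Error bounds for quadratic systems. In *High Performance Optimization*, pages 383–404. Kluwer, 2000.

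[13] I. Necoara and A. Patrascu. Iteration complexity analysis of dual first order methods for conic convex programming. arXiv:1409.1462, 2014.

[14] I. Necoara, A. Patrascu, and F. Glineur. Complexity of first-order inexact Lagrangian and penalty methods for conic convex programming. *Optimization Methods and Software*, 34(2):305–335, 2019.

[15] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185:1–35, 2021.

[16] P. Patrinos and A. Bemporad. An accelerated dual gradient-projection algorithm for embedded linear model predictive control. *IEEE Transactions on Automatic Control*, 59(1):18–33, 2014.

[17] Y. Pu, M. N. Zeilinger, and C. N. Jones. Complexity certification of the fast alternating minimization algorithm for linear model predictive control. Preprint; theorem numbers refer to this version.

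[18] S. Richter, C. N. Jones, and M. Morari. Certification aspects of the fast gradient method for solving the dual of parametric convex programs. *Mathematical Methods of Operations Research*, 77(3):305–321, 2013.

[19] P. Tseng. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. *SIAM Journal on Control and Optimization*, 29:119–138, 1991.

[20] P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *Journal of Machine Learning Research*, 15:1523–1548, 2014.

[21] T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization*, 31:1–12, 1994.
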